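# The Exact Strength of Verifiable Finite Saturation

Claude

*Autonomous unpublished manuscript*

Reflection replaces the induction scheme by finitely many first-order axioms, but a superposition prover may then spend its effort on inferences among those axioms. No such inference is needed if the axioms are saturated. We ask which theories have a finite axiomatisation, with auxiliary sorts and symbols, whose saturation can be verified.

Let **SV** be Peano Arithmetic with transfinite induction along the lexicographic path orders of finite signatures, that is, below the small Veblen ordinal. Let $\mathscr T$ be a recursively enumerable theory over a finite signature that defines an injective, non-surjective map on each sort. We prove that $\mathscr T$ has a finite conservative extension saturated for a lexicographic path order, as certified by case distinctions on term comparisons, if and only if $\mathscr T$ is interpretable in a finite part of **SV**. No other total simplification ordering and no other test for standard redundancy reaches further, as long as **SV** can verify it. In particular, Peano Arithmetic and $\mathbf{ATR}_0$ have such axiomatisations, while second-order arithmetic and **ZF** have none. These results concern existence, not prover performance.

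## 1 Introduction

First-order theorem provers take a finite input, whereas induction is an infinite scheme. Schoisswohl and Kovács [23] close this gap without modifying the prover: they add a satisfaction predicate to a theory and express induction by a single axiom. Finite conservative extensions of this kind exist in great generality [18, 5]. The experiments of [23], however, show that the added axioms are hard to reason with even when no induction is needed. The authors name the Knuth–Bendix ordering as a possible cause, and ask how proof search could be made feasible.

There is a precise sense in which axioms cause no search of their own. If they are *saturated* [1], all inferences among them are redundant, and a complete prover only needs inferences that involve the conjecture or its descendants. Can full induction be given by finitely many clauses that are demonstrably saturated? More generally, which theories can? A saturated set is satisfiable, so this also asks how strong a consistency proof by saturation can be.

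Finite saturations have been studied as a source of decision procedures [21, 2], as representations of models [25, 16], and as inductive proofs "by consistency" [10, 4]. Redundancy tests that distinguish cases on the term ordering appear in [19, 21], and a recent version is implemented in Vampire [13]. Dowek [7] asked how proof search can exploit the consistency of a theory; his approach and that of Burel [3] pass to deduction modulo. We keep the standard superposition calculus, allow arbitrary auxiliary symbols, and prove matching upper and lower bounds.

Our contributions are the following.

- We turn every finite clause set that has an **SV**-definable model, with all sorts equal to $\mathbb N$, into a finite conservative extension saturated for a lexicographic path order. Its saturation has a finite certificate, which remains valid when a conjecture adds symbols (Section 3).
- We show that **SV** proves the completeness of superposition with selection and redundancy, for each finite signature and each definable total simplification ordering (Section 4).
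- We derive the characterisation stated in the abstract and apply it to induction, including the reflective axioms of [23] (Section 5).

## 2 Preliminaries

We use multi-sorted first-order logic with equality. Signatures are finite, and every sort has a ground term. A predicate atom $P(\bar t)$ abbreviates an equation $P(\bar t)\approx\top$ in an extra sort without variables. Clauses are multisets of literals. Each clause has a possibly empty set of *selected* negative literals, which we underline and which its instances inherit.

An *ordering* is a strict linear order $\succ$ on all ground terms that has the subterm property, is compatible with contexts, and has $\top$ as its least element. We compare $s\approx t$ and $s\not\approx t$ as the multisets $\{s,t\}$ and $\{s,s,t,t\}$, and clauses as multisets of literals. A literal is *eligible* if it is selected, or if nothing is selected and it is maximal (strictly maximal, if positive).

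The ground inferences of superposition [1] are as follows, where $\bowtie$ is $\approx$ or $\not\approx$:

$$\frac{D'\vee l\approx r\qquad C'\vee s[l]\bowtie t}{D'\vee C'\vee s[r]\bowtie t}\qquad\quad \frac{C'\vee s\not\approx s}{C'}\qquad\quad \frac{C'\vee l\approx r'\vee l\approx r}{C'\vee r\not\approx r'\vee l\approx r'}$$

The rightmost premise is the *main* premise. Superposition requires that $l\succ r$ and $s\succ t$, that both displayed literals are eligible, and that the side premise is smaller than the main one. Equality resolution requires an eligible literal. Equality factoring requires that nothing is selected, $l\succ r$, and $l\approx r$ is maximal.

**Definition 1** (Saturation). *A clause set $N$ is saturated if it does not contain the empty clause, and the conclusion of every inference from ground instances of $N$ follows from ground instances smaller than the main premise. Superpositions at or below a variable position of the instantiated clause are exempt.*

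Let $\gg$ be a linear precedence on the symbols, with $\top$ least; it may interleave predicates and functions. Let **Ord** be the first-order theory saying that $\succ$ is a strict linear order and that

- **(L1)** $f(\bar x)\succ x_i$;
- **(L2)** $f(\bar x)\succ g(\bar y)$ whenever $f(\bar x)\succ y_j$ for all $j$, and either $f\gg g$, or $f=g$ and $\bar x\succ_{\rm lex}\bar y$.

On ground terms these axioms determine the *lexicographic path order* (LPO). Repeated use of (L2) gives

- **(L3)** if $t$ is built from terms smaller than $f(\bar s)$ using symbols below $f$, then $f(\bar s)\succ t$.

A finite clause set has finitely many most general inferences, obtained by unification. The ordering conditions of each form a quantifier-free formula of **Ord**.

**Definition 2** (Symbolic saturation). *A certificate for a most general inference is a list $\Gamma_1,\dots,\Gamma_m$, $m\ge0$, of finite sets of instances of $N$ over the variables of the inference, such that:*

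1. *each $\Gamma_i$ entails the conclusion, with variables read as constants;*
2. ***Ord** derives from the ordering conditions that, for some $i$, all clauses of $\Gamma_i$ are smaller than the main premise.*

*A finite set $N$ without the empty clause is symbolically saturated if, for some precedence, all its most general inferences have certificates.*

Certificates, together with their **Ord**-proofs, can be checked mechanically. They show that $N$ is saturated for the LPO over every extension of the signature and precedence that keeps $\top$ least.

For $k\ge2$, let $\succ_k$ be the LPO on ground terms over a constant $0$ and a $k$-ary symbol $c\gg0$. Every LPO on symbols $f_0\ll\dots\ll f_n$ of arity less than $k$ embeds into $\succ_k$. Indeed, fix terms $u_0\prec_k\dots\prec_k u_n$ and translate $f_i(\bar t)$ recursively to $c(u_i,\bar t,0,\dots,0)$. Peano Arithmetic **PA** proves, by induction on terms, that this preserves the order.

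**Definition 3** (Verifiable saturation). ***SV** is **PA** together with the schemes saying, for each $k\geq 2$, that every nonempty definable set of terms has a $\prec_k$-least element. A finite set $N$ is verifiably saturated if, for some arithmetically defined relation $\succ$, **SV** proves that $\succ$ is an ordering for which $N$ is saturated.*

Parameters are allowed in these schemes. The order types of the $\succ_k$ have the small Veblen ordinal as their supremum [6, 20]; our proofs use only the definition. Symbolic saturation implies verifiable saturation, since **PA** proves that the ground LPO is an ordering satisfying **Ord**.

We use the following classical facts.

- A recursively enumerable theory with only infinite models has a finitely axiomatised conservative extension [18, 5]. With several sorts, apply this to a new sort that is their disjoint union.
- For a primitive recursive axiom set $B$, the theory $\mathbf{PA}+\mathrm{Con}(B)$ defines a model of $B$ together with its satisfaction relation (arithmetised completeness [17]).
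- **PA** proves Herbrand's theorem and the finite Ramsey theorem. It also proves that a definable, finitely satisfiable set of propositional formulas has a definable satisfying assignment [14].

## 3 Saturated extension

We first build saturated clauses that describe the term ordering and provide least witnesses with respect to it. We then develop arithmetic in these clauses and use it to define a model of the desired theory.

### 3.1 Signature

Fix $k\ge2$. We start with a sort $U$, a binary predicate $G$, and three *constructors*: constants $0,\Omega$ and a $k$-ary symbol $c$. The precedence is $G\gg\Omega\gg c\gg0\gg\top$. The intended meaning of $G(x,y)$ is $x\succ y$. Clauses are added in *blocks*, whose new symbols are placed above all earlier ones.

A *guard* is a predicate $Q$ that comes with the unit clause $Q(\bar z)$, for distinct variables $\bar z$. The clause $\neg Q(\bar t)\vee C$ then means the same as $C$, but $\bar t$ controls its position in the ordering. Whenever we use a guarded instance, we tacitly use the still smaller unit $Q(\bar t)$ too. The idea of using smaller instances as induction hypotheses comes from proof by consistency [10, 4].

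### 3.2 Axiomatisation

**Base.** The first block contains

$$\underline{c(\bar x)\not\approx c(\bar y)}\vee x_i\approx y_i,\quad c(\bar x)\not\approx x_i,\quad c(\bar x)\not\approx0,\quad c(\bar x)\not\approx\Omega,\quad \Omega\not\approx0,\tag{F}$$

$$G(x,y)\vee G(y,x)\vee x\approx y.\tag{T}$$

Consider also the following clauses, where $s=c(\bar x)$ and $t=c(x_1,\dots,x_{i-1},y_i,\dots,y_k)$:

$$\begin{gathered}
\neg G(x,x),\qquad \neg G(x,y)\vee\neg G(y,x),\qquad \neg G(x,y)\vee\neg G(y,z)\vee\neg G(z,x),\\
\neg G(x_i,s),\qquad \neg G(t,s)\vee\neg G(x_i,y_i)\vee\textstyle\bigvee_{j>i}\neg G(s,y_j),\\
\neg G(0,\Omega),\qquad \neg G(s,\Omega)\vee\textstyle\bigvee_j\neg G(\Omega,x_j).
\end{gathered}$$

Each has the form $C=\bigvee_{j\le n}\neg G(a_j,b_j)$, where **Ord** refutes $\bigwedge_j a_j\succ b_j$. For each such $C$, with variables $\bar v$, the base block contains a new guard $Q$ and the $n$ copies

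$$\neg Q(b_1,\dots,b_{j-1},a_j,b_{j+1},\dots,b_n,\bar v)\vee C,\quad\text{with }\neg G(a_j,b_j)\text{ selected}.\tag{O$_j$}$$

Write $y<x$ for $G(x,y)$. The base block entails that $<$ is a strict linear order, that $c$ satisfies (L1) and (L2) for this order, and that the elements below $\Omega$ include $0$ and are closed under $c$.

**Definition.** Let $\phi(\bar x)$ be quantifier-free, and let $\bigwedge C_i$ and $\bigwedge D_j$ be conjunctive normal forms of $\phi$ and $\neg\phi$. For a new predicate $P$, add $\neg P(\bar x)\vee C_i$ and $P(\bar x)\vee D_j$.

**Recursion.** Suppose the earlier clauses entail $\mathsf{Node}(c(\bar x))$ for a predicate $\mathsf{Node}$. For earlier terms $s,t$ and a new function $F$, add

$$F(c(\bar x),\bar p)\approx t(\bar x,\bar p,F(x_1,\bar p),\dots,F(x_k,\bar p)),\qquad \mathsf{Node}(x)\vee F(x,\bar p)\approx s(x,\bar p).$$

**Minimisation.** Let $P(z,\bar p)$ be an earlier predicate. Add symbols $Q_3\gg\mu\gg Q_2\gg R\gg Q_1$, where the $Q_i$ are guards, $R$ is a predicate and $\mu$ is a function. All take $\bar p$ as final arguments, which we suppress. Put $1=c(0,\dots,0)$, $2=c(1,\dots,1)$, and

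$$\begin{aligned}
A(y,z)&=\neg G(y,z)\vee\neg P(z)\vee R(y),\\
B(y,z)&=\neg G(y,z)\vee\neg P(z)\vee R(z)\vee\mu(y)\approx z,\\
D(y,z)&=\neg G(y,z)\vee\neg P(z)\vee L(y).
\end{aligned}$$

Here $L(y)$ ranges over the three literals $G(y,\mu(y))$, $P(\mu(y))$ and $\neg R(\mu(y))$. The block consists of the guard units and the following clauses.

| | Clause | Selected |
|---|---|---|
| (A1) | $\neg Q_1(z,y)\vee A(y,z)$ | nothing |
| (A2) | $\neg Q_1(y,z)\vee A(y,z)$ | $\neg G(y,z)$ |
| (B1) | $\neg Q_2(z,y)\vee B(y,z)$ | nothing |
| (B2) | $\neg Q_2(y,z)\vee B(y,z)$ | $\neg G(y,z)$ |
| (D2) | $\neg Q_3(z,2,y,0)\vee D(y,z)$ | the guard |
| (D1) | $\neg Q_3(z,1,y,0)\vee\neg R(z)\vee D(y,z)$ | $\neg R(z)$ |
| (D0) | $\neg Q_3(z,0,y,w)\vee\neg G(z,w)\vee D(y,w)$ | $\neg G(z,w)$ |

If some $z<y$ satisfies $P$, the clauses $D$ give $\mu(y)<y$, $P(\mu(y))$ and $\neg R(\mu(y))$. By $A$, the element $\mu(y)$ is then the least one satisfying $P$.

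**Lemma 1.** *The base block followed by finitely many further blocks is symbolically saturated.*

*Proof.* All comparisons below are derived in **Ord** with finitely many cases, so they yield certificates.

Call a side of a literal *active* if the conditions allow it to be the term $l$ or $s$ of an inference. In each block, the analysis below shows two things. Active terms have only variables and constructors below the root. Moreover, the root of an active term in a positive literal is a non-constructor introduced by that block.

Thus superposition occurs only at the root, and a new block creates only inferences whose main premise belongs to it. Superposition into a positive predicate literal gives a tautology; into a negative one it is resolution. Equality resolution and equality factoring apply only where mentioned.

It suffices to derive either the conclusion or the main premise from smaller instances, because the side premise is itself smaller. We may also use any clause entailed by earlier blocks, provided its variables are smaller than a term of the main premise with a new root. By Herbrand's theorem, it follows from finitely many instances over those variables and earlier symbols, and these are smaller by (L3).

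*Base.* Equality resolution on (F) and equality factoring on (T) give tautologies. In (T), the literal $G(x,y)$ is eligible exactly when $x\succ y$. Hence resolving (O$_j$) with (T) requires $a_j\succ b_j$.

By the choice of $C$, some $i$ has $b_i\succeq a_i$. The guard tuple of (O$_i$) is then lexicographically at most $(\bar b,\bar v)$, while that of (O$_j$) is greater. By (L2) and (L3), (O$_i$) is smaller than (O$_j$), and it yields $C$.

*Definition.* Only $P(\bar x)$ is active. Each resolvent $C_i\vee D_j$ is valid.

*Recursion.* Only the left sides with root $F$ are active. Overlapping a clause with itself gives a tautology. Overlapping the two clauses gives a conclusion containing $\mathsf{Node}(c(\bar x))$, which follows from earlier blocks.

*Minimisation.* Resolving (A2) with (T) requires $y\succ z$. Then (A1) is smaller and yields $A(y,z)$. The same argument handles (B2).

In (A1), if $z\prec R(y)$, then $R(y)$ exceeds all other terms by (L3). Otherwise $z\succeq R(y)\succ y$, the guard is the greatest literal, and (A2) is smaller. This certifies resolution on the guard. Likewise, in (B1), either $z\prec\mu(y)$ and only $\mu(y)$ is active, or only the guard is active and (B2) is smaller. Four inferences remain.

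1. Two copies of (B1) overlap at $\mu(y)$, with $z,z'\prec\mu(y)$. The conclusion contains
$$\neg P(z)\vee R(z)\vee\neg P(z')\vee R(z')\vee z\approx z'.$$
This follows from (T) and the instances of (A1) giving $A(z,z')$ and $A(z',z)$. All their terms are below $\mu(y)$ by (L3).

2. (D2) resolves with its guard unit. If $R(z)$ holds, (D1) gives $D(y,z)$. If $R(z)$ fails while $G(y,z)$ and $P(z)$ hold, (B1) gives $\mu(y)\approx z$, and hence $L(y)$. Both instances used are smaller.

3. (D1) resolves with the instance of (A1) for $A(z,w)$. Here $w\prec R(z)\prec Q_3(z,1,y,0)$. The conclusion contains $\neg G(z,w)\vee\neg P(w)\vee D(y,z)$. This follows from transitivity of $G$ and from (D0), which is smaller since $Q_3(z,0,y,w)\prec Q_3(z,1,y,0)$.

4. (D0) resolves with (T), so $z\succ w$. The instance of (D2) with guard $Q_3(w,2,y,0)$ is smaller and gives $D(y,w)$. □

### 3.3 Arithmetic

Let $\mathscr U$ be the union of an infinite sequence of blocks in which every available definition, recursion and minimisation is eventually performed. We reason in $\mathscr U$.

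Minimisation eliminates bounded quantifiers $\exists z<y$ and supplies terms for least witnesses. Since $x<c(x,\dots,x)$, every nonempty set defined by a bounded formula has a least element. Since $x_i<c(\bar x)$, structural induction holds for bounded formulas.

Bounded search gives the predicate $\mathsf{Node}$ for the range of $c$, the destructors of $c$, and definition by cases (search below $c(s,t,\dots,t)$). Consequently, the functions given by terms are closed under structural recursion with parameters.

Represent lists using $0$ and $c(x,\ell,0,\dots,0)$, and *numbers* as lists of zeros. An *urelement* is an element that is neither $0$ nor in the range of $c$. A *chain* is a strictly increasing list of urelements. For a chain $\ell$, let $U_\ell$ consist of the elements in which only urelements from $\ell$ occur.

In arithmetic, let $\mathbb T$ be the set of coded trees over $0$, $c$ and constants $e_q$, $q\in\mathbb Q$. Let $\mathbb T_n$ consist of the trees with indices in $\{1,\dots,n\}$. For a strictly increasing map $h$, write $ht$ for $t$ with its indices renamed by $h$.

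**Lemma 2.** *The following hold in $\mathscr U$.*

1. *The numbers satisfy **PA**. Arithmetically definable relations and functions are given by quantifier-free formulas and terms.*
2. *There are terms giving, for each chain $\ell$, mutually inverse maps $\mathsf{code}_\ell:U_\ell\to\mathbb T_{|\ell|}$ and $\mathsf{val}_\ell:\mathbb T_{|\ell|}\to U_\ell$. If $\ell\subseteq\ell'$, then $\mathsf{code}_{\ell'}(x)=h\,\mathsf{code}_\ell(x)$ on $U_\ell$, where $h$ maps positions in $\ell$ to the corresponding positions in $\ell'$.*
3. *The numbers satisfy the least element scheme for $\prec_k$.*

*Proof.* (1) Structural recursion defines the set of numbers, addition and multiplication. By induction, every number is below $\Omega$. Thus all arithmetical quantifiers are bounded, which gives both their elimination and full induction.

(2) Structural recursion defines sorted insertion, union of chains, positions in a chain, and the chain of urelements occurring in an element. It also defines $\mathsf{code}_\ell$, which replaces the $i$th member of $\ell$ by $e_i$, and the number coding $h$. Define $\mathsf{val}_\ell$ by course-of-values recursion on codes, keeping earlier values in a list. The identities follow by induction on the element or on the code, with $\ell,\ell'$ fixed. All quantifiers involved range over numbers or members of lists, so they are bounded.

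(3) Let $\ell$ be empty. Since $c$ satisfies (L1) and (L2) for $<$, induction on the sizes of $s,t\in\mathbb T_0$ shows that $s\succ_k t$ implies $\mathsf{val}_\ell(s)>\mathsf{val}_\ell(t)$. The image of a nonempty definable subset of $\mathbb T_0$ has a bounded definition, and hence a least element. Its code is $\prec_k$-least. □

### 3.4 Models and Conservativeness

A conjecture may introduce constants that our clauses never rewrite. We therefore need a model on all of $U$, whatever urelements it contains. We obtain one from Ehrenfeucht–Mostowski indiscernibles [8] and the least-support argument familiar from Mostowski's ordered permutation model.

Call a structure on $\mathbb T$ *uniform* if, for all its symbols $f,P$ and all trees $\bar t$, the indices of $f(\bar t)$ occur in $\bar t$, and

$$f(h\bar t)=hf(\bar t),\qquad P(h\bar t)\Leftrightarrow P(\bar t)$$

for every finite strictly increasing $h$ defined on the indices of $\bar t$.

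**Lemma 3.** *Let $\mathscr A$ be a finite one-sorted clause set. Provably in **PA**, a definable model of $\mathscr A$ on $\mathbb N$ yields a definable uniform model on $\mathbb T$.*

*Proof.* Add $0$, $c$ and the $e_q$ as new symbols. Consider the following propositional conditions on ground atoms:

- all ground instances of $\mathscr A$ and of the equality axioms;
- $s\not\approx t$ for distinct $s,t\in\mathbb T$;
- $\alpha\leftrightarrow h\alpha$ for every atom $\alpha$ and increasing renaming $h$.

Every finite part is satisfiable. Transport the given model to $\mathbb T$ by any definable bijection. Then use the finite Ramsey theorem to send the finitely many indices, in increasing order, into a set homogeneous for the atoms concerned.

A definable satisfying assignment gives a term model $M$ of $\mathscr A$ containing $\mathbb T$. Let $H$ be the group of piecewise linear order automorphisms of $\mathbb Q$ with finitely many rational breakpoints. Its members have numerical codes, it extends every finite increasing map, and it acts on $M$ by automorphisms. A finite set $S$ *supports* $m\in M$ if every member of $H$ fixing $S$ pointwise fixes $m$. Every element has a support.

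Suppose $S$ and $S'$ support $m$, and $a\in S\setminus S'$. We show that $S\setminus\{a\}$ supports $m$. Let $g$ fix $S\setminus\{a\}$ and move $a$. Choose $g_0$ that moves $a$ slightly towards $ga$ and fixes the rest of $S\cup S'$. Then $g_0m=m$. The points $g_0a$ and $ga$ lie in the same gap of $S$, so some $g_1$ fixing $S$ maps the first to the second. Now $g_1g_0$ agrees with $g$ on $S$, whence $gm=m$. It follows that every element has a least support. For a tree, this is its set of indices.

Let $M_n$ consist of the elements with least support $\{1,\dots,n\}$. Both $M_n$ and $M_n\cap\mathbb T$ are infinite. Let $\beta_n:M_n\to M_n\cap\mathbb T$ match them in the order of their codes. Put $\beta(m)=g^{-1}\beta_n(gm)$, where $g$ maps the least support of $m$ onto $\{1,\dots,n\}$.

Any two choices of $g$ agree on that support, so $\beta$ is well defined. It is a bijection $M\to\mathbb T$ commuting with $H$. Transport the structure along $\beta$. Its operations and relations commute with $H$. In particular, the indices of $\bar t$ support $f(\bar t)$, so the structure is uniform. □

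**Theorem 1** (Saturated extension). *Let $\mathscr A$ and $\mathscr A_0$ be finite clause sets. Suppose **SV** proves that certain formulas define a model of $\mathscr A$ in which every sort is $\mathbb N$. Then there is a finite symbolically saturated set $N$ such that every model of $N$ satisfies $\mathscr A$ or $\mathscr A_0$, and every model of $\mathscr A_0$ expands to a model of $N$.*

Taking $\mathscr A_0=\mathscr A$ gives a conservative extension of $\mathscr A$.

*Proof.* Choose $k$ so that the given proof needs only **PA** and the least element scheme for $\prec_k$. Forget the sorts of $\mathscr A$. By Lemmas 2 and 3, the numbers of $\mathscr U$ define a uniform model of $\mathscr A$ on $\mathbb T$. For $\bar x$ in $U$, let $\ell$ be the chain of urelements occurring in $\bar x$, and set

$$f^U(\bar x)=\mathsf{val}_\ell\big(f(\mathsf{code}_\ell\,\bar x)\big),\qquad P^U(\bar x)\Leftrightarrow P(\mathsf{code}_\ell\,\bar x).$$

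These are terms and quantifier-free formulas. By uniformity and Lemma 2(2), any larger chain gives the same values. Hence each $\mathsf{code}_\ell$ is an isomorphism from $U_\ell$ onto a substructure of $\mathbb T$. Every tuple lies in some $U_\ell$, and clauses are universal, so $\mathscr U$ entails that this structure on $U$ satisfies $\mathscr A$. By compactness, finitely many initial blocks suffice. They are symbolically saturated by Lemma 1.

For each sort $\sigma$ of $\mathscr A$, add greater symbols $\mathsf{in}_\sigma:\sigma\to U$ and $\mathsf{out}_\sigma:U\to\sigma$, with

$$\mathsf{in}_\sigma(\mathsf{out}_\sigma(u))\approx u,\qquad \mathsf{out}_\sigma(\mathsf{in}_\sigma(x))\approx x.$$

Place the symbols of $\mathscr A$ above these. Add the equations $f(\bar x)\approx\mathsf{out}(f^U(\mathsf{in}\,\bar x))$, and definition blocks for $P(\bar x)\leftrightarrow P^U(\mathsf{in}\,\bar x)$. The new active terms contain only new symbols, and all new inferences give tautologies. The resulting set $N'$ is symbolically saturated and entails $\mathscr A$.

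Finally, place a nullary predicate $\mathsf{on}$ immediately above $\top$ in the precedence, and put

$$N=\{C\vee\mathsf{on}\mid C\in N'\}\ \cup\ \{\underline{\neg\mathsf{on}}\vee C\mid C\in\mathscr A_0\}.$$

Keep the selection of $N'$ in the first part, and select only $\neg\mathsf{on}$ in the second. Every clause of $N'$ contains a symbol above $\mathsf{on}$, so the positive literal $\mathsf{on}$ is never maximal. Thus the second part takes part in no inference. Adding $\mathsf{on}$ to the clauses of the old certificates gives certificates for the first part.

A model of $N$ satisfies $\mathscr A_0$ if $\mathsf{on}$ is true, and $\mathscr A$ otherwise. Any expansion of a model of $\mathscr A_0$ in which $\mathsf{on}$ is true satisfies $N$. □

## 4 Consistency by Saturation

We now prove the matching upper bound. The usual completeness proof [1] constructs a model by transfinite *recursion*, which **SV** does not provide. We replace it by an argument about finite trees. Finite semantic trees are used for completeness in [12]; our task is to handle selection, equality and redundancy with a measure whose well-foundedness **SV** proves.

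### 4.1 Well-foundedness

A *type* $\tau$ is a finite list of constructors. Each argument slot is either *recursive* or carries a previously formed type. Its elements are the terms $d(\bar s)$ with elements of $\tau$ in recursive slots and elements of the carried types elsewhere. *Embedding* $\trianglelefteq$ is generated by two rules:

- $d(\bar s)\trianglelefteq d(\bar t)$ if $s_i\trianglelefteq t_i$ for all $i$;
- $s\trianglelefteq d(\bar t)$ if $s\trianglelefteq t_i$ for some recursive slot $i$.

The next lemma is a form of the known analysis of Kruskal's theorem [22, 15]. We include a proof, following its method of residual types, to obtain it in **SV**.

**Lemma 4.** *For each type $\tau$, **SV** proves the following scheme. If a definable linear order on a subset of $\tau$ satisfies $s\trianglelefteq t\Rightarrow s\le t$, then every nonempty definable subset of its domain has a least element.*

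*Proof.* Otherwise there is a definable descending sequence. It is *bad*: no member embeds into a later one. Let $K$ bound the number of slots of the constructors occurring, hereditarily, in $\tau$. All types below obey this bound.

For a type $\sigma$ and $t=d(t_1,\dots,t_m)\in\sigma$, define $\sigma\setminus t$ by recursion on $t$. Replace $d$ by constructors $d^1,\dots,d^m$. Here $d^i$ is like $d$, except that slot $i$ now carries $\sigma_i\setminus t_i$, where $\sigma_i$ was the type of that slot ($\sigma$ itself, if recursive).

For $t\not\trianglelefteq s$, define $\rho_t(s)\in\sigma\setminus t$ as follows. If the root of $s$ is not $d$, apply $\rho_t$ in its recursive slots. If $s=d(\bar s)$, take the first $i$ with $t_i\not\trianglelefteq s_i$. Use the root $d^i$, apply $\rho_{t_i}$ in slot $i$, and apply $\rho_t$ in the other recursive slots.

We have $\rho_t(s)\trianglelefteq\rho_t(s')\Rightarrow s\trianglelefteq s'$, by induction on $s'$. For the first embedding rule, the roots and the chosen slot agree, so the claim follows slot by slot. For the second, every recursive slot of $\rho_t(s')$ contains $\rho_t(s'_j)$ for a recursive slot $j$ of $s'$.

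Thus a bad sequence $t_0,t_1,\dots$ in $\sigma$ gives the bad sequence $\rho_{t_0}(t_1),\rho_{t_0}(t_2),\dots$ in $\sigma\setminus t_0$. Iterating on finite initial segments defines an infinite sequence of types, each obtained from its predecessor by this operation.

Assign to a type the term $[\sigma]=F(L_K,\dots,L_0)$. The list $L_n$ has one entry for each constructor with $n$ recursive slots, namely the tuple of the terms assigned to the types it carries. Use an LPO with $F\gg\mathsf{cons}\gg\text{tuple symbols}\gg\mathsf{nil}$, and sort each list in weakly decreasing order.

We show $[\sigma\setminus t]\prec[\sigma]$ by induction on $t$. Let $d$ have $n$ recursive slots. Only $L_n$ and, if $n>0$, $L_{n-1}$ change. In $L_n$, one tuple is replaced by finitely many smaller ones. This decreases the list, since $\mathsf{cons}(a,\ell)$ exceeds every list whose members are all below $a$. The tuples added to $L_{n-1}$ consist of proper subterms of $[\sigma]$ and terms $[\sigma\setminus t_i]\prec[\sigma]$. Now (L3) and (L2) give the claim.

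We obtain a definable descending sequence in an LPO over a fixed finite signature, contradicting **SV**. □

### 4.2 Consistency

Fix a signature, a definable ordering $\succ$ and a saturated set $N$, and reason in **SV**. An *instance* now means a ground instance of $N$. For infinite sets, satisfiability and entailment refer to finite subsets. Lemma 4 gives the least element principle for terms and, viewing clauses as sorted lists of literals, for clauses.

A set $\Pi$ of ground literals *justifies* a finite ground rewrite system $R$ if:

- all rules decrease in $\succ$, and no left side is reducible by another rule;
- $R\models\Pi$, and $\Pi\models l\approx r$ for every rule $l\to r$;
- every rule comes from an instance $D'\vee l\approx r$ in which $l\approx r$ is eligible and $\Pi\models\neg D'$.

By the first condition $R$ is convergent, and $R\models$ refers to equality of normal forms. The next lemma is the counterexample reduction of [1], relative to $\Pi$.

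**Lemma 5.** *Suppose $\Pi$ justifies $R$, $C$ is an instance with $\Pi\models\neg C$, and $\Pi$ is satisfiable together with all instances smaller than $C$. Then $C=C'\vee s\approx t$, where:*

1. *$s\succ t$, and $s\approx t$ is eligible;*
2. *$C'$ contains no $s\approx t'$ with $R\models t\approx t'$;*
3. *either $s$ is $R$-irreducible, or $R$ contains $s\to r$ with $r\succ t$.*

*Proof.* By saturation, no non-exempt inference with main premise $C$ has a conclusion falsified by $\Pi$. Also, the substitution producing $C$ is $R$-irreducible, since reducing it would give a smaller instance falsified by $\Pi$.

Take a selected literal of $C$, or a maximal one if none is selected, with sides $s\succeq t$. Suppose it is negative. Equality resolution excludes $s=t$. Since $R\models s\approx t$, the term $s$ is reducible. Superposition from the instance justifying the rule gives a conclusion falsified by $\Pi$, a contradiction.

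So the literal is positive and maximal. It is false in $R$, hence $s\succ t$. If (2) failed, equality factoring would give a conclusion falsified by $\Pi$. Thus (2) holds, the literal is strictly maximal, and (1) follows.

Finally, suppose $l\to r$ reduces $s$. If $l\prec s$ or $r\prec t$, its justifying instance is smaller than $C$, and superposition again gives a contradiction. The case $l=s$, $r=t$ is impossible because $C$ is false in $R$. This proves (3). □

**Theorem 2** (Consistency). *If a finite set $N$ is verifiably saturated, then $\mathbf{SV}\vdash\mathrm{Con}(N)$.*

*Proof.* We continue in **SV**. By Herbrand's theorem, it suffices to exclude an unsatisfiable finite set of instances.

**Refutation trees.** An *atom* is a ground equation $s\approx t$ with $s\succ t$. The *level* of a literal or clause is its greatest term. The *atoms of $C$* are all atoms both of whose sides occur as sides of literals in $C$. A set of literals *decides* an atom if it contains the atom or its negation.

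A *refutation* is a finite binary tree whose inner nodes query atoms. The *path* $\pi$ of a node is the set of answers leading to it. A leaf carries either $\bot$, in which case its path must be unsatisfiable, or an instance $C$, in which case its path must decide the atoms of $C$ and entail $\neg C$. An unsatisfiable finite set of instances gives a refutation by querying all their atoms.

**Labels.** Let $\pi_{<l}$ be the part of $\pi$ of level below $l$, and let $I_l$ consist of all literals $l\not\approx t$ with $t\prec l$. Put $d(\pi,l)=\bot$ if $\pi_{<l}\cup I_l$ is unsatisfiable. Otherwise, let $d(\pi,l)$ be the least instance $D$ of level at most $l$ such that

$$\pi\text{ decides the atoms of }D\text{ of level below }l,\qquad \pi_{<l}\cup I_l\models\neg D.$$

If there is none, put $d(\pi,l)=\infty$. We place $\bot$ below, and $\infty$ above, all clauses.

An inner node with path $\pi$ and a query of level $l$ has label $(l,d(\pi,l),b)$. Here $b=1$ if $d(\pi,l)$ is an instance whose greatest literal is an atom of level $l$ that is neither decided by $\pi$ nor queried at this node. Otherwise $b=0$. Leaves are labelled by what they carry.

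Order labels with $\bot$ first, and then by level. Within one level, put inner labels first, in lexicographic order, followed by the clauses in their order. Enlarging a path never increases a label and never invalidates a leaf.

Regard a labelled tree as a term whose function symbols are its labels. Compare these terms by the LPO with the label order as precedence. This order is linear and contains embedding on the type of binary trees carrying labels. By Lemma 4, if a refutation exists, there is one whose term is least. Fix it.

**Consequences of minimality.** Each of the following holds because the modification described would otherwise decrease the tree.

**(P1)** *At a node with label $a\ne\bot$, the path is satisfiable together with all instances below $a$ in the label order.* Otherwise take finitely many instances witnessing this, and replace the subtree by one querying all their atoms. All its labels are below $a$.

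**(P2)** *Levels of queries do not decrease along a branch.* If a query $\alpha$ has a child query $\beta$ of lower level, replace $\alpha(\beta(x,y),z)$ by $\beta(\alpha(x,z),\alpha(y,z))$, and symmetrically for the other child. Both new subtrees are smaller than the old tree, and the new root label is smaller.

**(P3)** *Every inner node has $b=0$.* Otherwise insert the missing query above the node and duplicate its subtree. The new root and the roots of both copies have smaller labels.

**(P4)** *If $D=d(\pi,l)$ is an instance at an inner node, then $\pi_{<l}\cup I_l$ is satisfiable together with all instances smaller than $D$.* Otherwise take a finite witnessing set $\Gamma$. Insert queries for its atoms of level below $l$, followed in every branch by a copy of the subtree. For each resulting path $\pi'$, the set $\pi'_{<l}\cup I_l$ decides all atoms of $\Gamma$. It is therefore unsatisfiable or falsifies a member of $\Gamma$, so $d(\pi',l)\prec D$. Again, all inserted labels and all root labels of the copies are smaller.

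**An endless branch.** We maintain an inner node of level $l$ whose path $\pi$ justifies a system $R$, such that all levels in $\pi$ and all left sides in $R$ are below $l$. Start at the root with $R=\emptyset$. The root is inner: otherwise (P1) and Lemma 5 would give an atom decided by the empty path.

At such a node, (P1) implies:

> $(*)$ No instance of level below $l$ is false in $R$ and has all its atoms decided by $\pi$.

Let $D=d(\pi,l)$. Call the node *productive* if $l$ is $R$-irreducible and $D\ne\infty$. In that case $\pi\cup I_l$ justifies $R$, so $D$ is an instance. By (P4), Lemma 5 and $(*)$, we have $D=D'\vee l\approx r$ with properties (1) and (2). By (P3), the node queries $l\approx r$. Put $R'=R\cup\{l\to r\}$. At a non-productive node, put $R'=R$. In both cases, $R$ and $R'$ agree on terms below $l$.

Follow the answers true in $R'$ until reaching a node that is not a query of level $l$. Its path $\pi'$ justifies $R'$. Only the new rule needs checking. We have $l\approx r\in\pi'$, and $\pi$ falsifies the literals of $D'$ of lower level. Every other literal of $D'$ is some $l\approx t'$ with $R\not\models r\approx t'$. Since $\pi$ decides the atom between $r$ and $t'$, it follows that $\pi'\models\neg D'$.

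Suppose the node reached is a leaf. Its path is satisfiable, so it carries an instance $C$. By (P1), Lemma 5 applies to $\pi'$, $R'$ and $C$, giving $C=C'\vee s\approx t$. The path decides $s\approx t$, so $s\preceq l$, and $(*)$ gives $s=l$.

All literals of $C$ of level $l$ are positive. The path $\pi$ falsifies the others and decides all atoms of $C$ of lower level. Hence $\pi\cup I_l\models\neg C$ and $D\preceq C$; in particular, $D\neq\infty$. Consider the alternatives in Lemma 5(3).

- If $l$ is $R'$-irreducible, the node was productive. But then $R'$ reduces $l$, a contradiction.
- If $R'$ contains $l\to r$ with $r\succ t$, this is the new rule. Then $C\prec D$, again a contradiction.

So we have reached another inner node. Its level exceeds $l$ by (P2), and the invariant holds again. This cannot continue in a finite tree. □

## 5 Induction by Saturation

### 5.1 Arbitrary theories

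We can now combine the two bounds.

**Theorem 3** (Characterisation). *Let $\mathscr T$ be a recursively enumerable theory over a finite signature. Suppose that, for each sort, $\mathscr T$ proves that some formula defines an injective, non-surjective map of that sort into itself. The following are equivalent.*

1. *$\mathscr T$ has a conservative extension that is a finite symbolically saturated clause set.*
2. *$\mathscr T$ follows from a finite clause set that is verifiably saturated, for any ordering.*
3. *$\mathscr T$ follows from a finite set of sentences whose consistency is provable in **SV**.*
4. *$\mathscr T$ is interpretable in a finite subtheory of **SV**.*

*Additional sorts and symbols are allowed in (1)–(3). If $\mathscr T$ is finite, these conditions are equivalent to $\mathbf{SV}\vdash\mathrm{Con}(\mathscr T)$.*

*Proof.* We noted (1)⇒(2) after Definition 3, and (2)⇒(3) is Theorem 2. For (3)⇒(4), arithmetised completeness interprets the finite set in **SV**, and only finitely many axioms are needed.

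Assume (4), with finite subtheory $F$. Put $F$ on a new sort. For each sort of $\mathscr T$, add a surjection onto it from its interpreting domain. State that, under these maps, equality and the symbols of $\mathscr T$ agree with their translations. This finite theory entails $\mathscr T$. Let $\mathscr A$ be its clausal form.

In **SV**, interpret the new sort by $\mathbb N$ and the others by the given interpretation. Each is provably infinite, by the assumption on $\mathscr T$. Enumerating least representatives identifies each with $\mathbb N$, and least witnesses interpret the Skolem functions. Thus $\mathscr A$ satisfies the hypothesis of Theorem 1.

Let $\mathscr A_0$ be the clausal form of a finite conservative extension of $\mathscr T$. The set $N$ of Theorem 1 entails $\mathscr T$, because both $\mathscr A$ and $\mathscr A_0$ do. It is conservative because every model of $\mathscr A_0$ expands to it. This proves (1).

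For finite $\mathscr T$, **PA** verifies any derivation of $\mathscr T$ from a finite set. So (3) is equivalent to $\mathbf{SV}\vdash\mathrm{Con}(\mathscr T)$. □

### 5.2 Natural numbers and datatypes

**Corollary 1.** *The following have finite, symbolically saturated conservative extensions: **PA**, the reflective inductive theory $\ddot{\mathbf Q}$ of [23], and $\mathbf{ATR}_0$. Neither second-order arithmetic nor **ZF** follows from any finite verifiably saturated set.*

*Proof.* The usual notations for $\varepsilon_0$ and $\Gamma_0$ are trees built with $\omega^\alpha+\beta$ and $\varphi_\alpha(\beta)+\gamma$, respectively. These operations are weakly monotone and bound their arguments. Hence Lemma 4 gives transfinite induction along both systems in **SV**.

The theories $\mathbf{ACA}_0$ and $\mathbf{ATR}_0$ are finitely axiomatisable extensions of **PA** [24]. Their consistency follows from induction along $\varepsilon_0$ and $\Gamma_0$, respectively [11, 24, 9]. So **PA** and $\mathbf{ATR}_0$ satisfy condition (3).

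In particular, **SV** defines a model of **PA** with its satisfaction relation. Form the reflective model of [23] over it, coding environments by finite stacks. This is a definable model of $\ddot{\mathbf Q}$ with provably infinite sorts. Add least-witness Skolem functions and apply Theorem 1 with $\mathscr A_0=\mathscr A$.

Second-order arithmetic and **ZF** prove Kruskal's theorem and define arithmetical truth, so they prove $\mathrm{Con}(\mathbf{SV})$. If either satisfied (4), it would be consistent and prove its own consistency, contrary to Gödel's theorem. □

Interpretations compose, so every theory that meets the hypotheses of Theorem 3 and is interpretable in **PA** also has such an extension. This includes lists and trees of numbers, with finitely many structurally recursive functions and full structural induction.

The choice of ordering matters, as suspected in [23]. The following is a short consequence of classical theorems and needs no verifiability assumption.

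**Proposition 1.** *No finite clause set entailing **PA** is saturated for a Knuth–Bendix ordering with positive integer weights.*

*Proof.* In such an ordering, every ground term has a finite, computable set of predecessors. The model construction of [1] determines the rule for a term from the finitely many instances of at most that level. A saturated set therefore has a computable model.

By Tennenbaum's theorem [17], its number sort is standard. One true arithmetical sentence says that these algorithms define a model of the clause set and that evaluating numerals is an isomorphism onto its number sort. That sentence entails **PA**. But by Ryll-Nardzewski's theorem [17], no consistent sentence in the language of arithmetic does so. □

## 6 Conclusion

Full first-order induction can be given to the standard superposition calculus as finitely many clauses among which no inference is needed. For the theories covered by Theorem 3, verifiable axiomatisations of this kind exist exactly up to the strength of **SV**. A lexicographic path order with case distinctions on term comparisons already attains the limit for all total simplification orderings.

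We make no claim about running times. Our clause sets are large, and a prover would have to accept them as saturated rather than simplify away their guards. Once a conjecture leads to $\mathsf{on}$, the clauses of $\mathscr A_0$ enter the search in the usual way. Finding small saturated axiomatisations of induction that also behave well in the presence of a conjecture is a natural next step.
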